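# Thresholds for the Smoothed Error of $k$-Swap Optimal Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is useful when it stops quickly and stops at a good solution. For makespan minimization on identical machines, Rohwedder, Safari and Vredeveld showed that search in the *$k$-swap* neighborhood, which exchanges at most $k$ jobs between two machines, has polynomial smoothed running time for fixed $k$. In this paper, we ask how large $k$ must be for the resulting schedule to be nearly optimal. We study the smoothed additive error of the worst $k$-swap optimal schedule as the number of jobs $n$ grows, with $k\ge3$, the number of machines $m$ and the perturbation parameter $\phi\ge1$ fixed.

On two machines, the error is $\Theta(1)$ for $k<3\phi-1$ and $O(n^{2-k})$ for $k>3\phi+2$. It is $\Theta(n^{1-k})$ if $k>4\phi+2$ or $\phi=1$. On $m\ge3$ machines, the threshold is quadratic in $\phi$. With $\kappa=2(m-2)\phi^2$, the error is $\Theta(1)$ for $k$ below $\kappa$, $\Theta(n^{2-k})$ between $\kappa$ and $2\kappa$, and $\Theta(n^{1-k})$ above $2\kappa$, outside two windows of width $O(\sqrt\kappa)$. The proofs combine hypergraph containers with bounds on sets of reals without zero sums.

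## 1 Introduction

Iterative improvement repeatedly replaces a solution by a better neighbor until it reaches a *local optimum* [1]. A larger neighborhood makes each iteration more expensive, but leaves fewer local optima. To choose a neighborhood, one therefore needs to know how much quality the additional work buys.

In this paper, we study this question for the problem $P\|C_{\max}$, where $n$ jobs are assigned to $m$ identical machines so as to minimize the largest load. In the *jump* neighborhood one job changes its machine, and in the *swap* neighborhood two jobs may also trade places. Finn and Horowitz [8] proved a performance guarantee of $2-\frac{2}{m+1}$ for jump optimal schedules, and Schuurman and Vredeveld [21] showed that swaps do not improve it. Rohwedder, Safari and Vredeveld [17] studied the *$k$-swap* neighborhood, in which two machines exchange at most $k$ jobs in total. They showed that for $k\ge3$ an improving sequence can have exponential length.

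Smoothed analysis, introduced by Spielman and Teng [22], tests whether such examples survive random noise. In the one-step model of Beier and Vöcking [3], the processing times are drawn independently from adversarial densities on $[0,1]$ that are bounded by $\phi$. In this model, Rohwedder, Safari and Vredeveld [18] bounded the expected number of improving $k$-swaps by $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$ for fixed $k$. Their analysis does not address the quality of the final schedule.

The closest work on quality is by Brunsch, Röglin, Rutten and Vredeveld [4], who determined smoothed approximation ratios of jump and lex-jump optimal schedules. For fixed $m$ and $\phi$ on identical machines, ratios do not separate the neighborhoods: a jump optimal schedule is already within an additive $1$ of the optimum, which grows linearly in $n$. The additive error has been studied on random instances, for example for the LPT rule [9]. On two machines, the optimal load difference is typically exponentially small [13, 14], and the local optima under single jumps have been counted [7, 10]. We know of no earlier bound that tends to zero for the additive error of all $k$-swap optimal schedules.

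We determine, up to narrow windows, for which $k$ the smoothed error of the worst local optimum tends to zero. For fixed $k\ge3$, $m$ and $\phi$, with $\kappa=2(m-2)\phi^2$ and an absolute constant $C_1$, we prove the following (Theorems 3.13 and 3.14).

| Machines | Range | Smoothed additive error |
|---|---|---|
| $m=2$ | $k<3\phi-1$ | $\Theta(1)$ |
| $m=2$ | $k>3\phi+2$ | $O(n^{2-k})$ and $\Omega(n^{1-k})$ |
| $m=2$ | $k>4\phi+2$, or $\phi=1$ | $\Theta(n^{1-k})$ |
| $m\ge3$ | $k\le\kappa$ | $\Theta(1)$ |
| $m\ge3$ | $\kappa+C_1\sqrt\kappa\le k<2\kappa-33$ | $\Theta(n^{2-k})$ |
| $m\ge3$ | $k\ge2\kappa+C_1\sqrt\kappa$ | $\Theta(n^{1-k})$ |

Thus, below the first threshold, $k$-swaps give the same order of error as jumps. Just above it, the exponent of the error is already proportional to $k$. A third machine raises this threshold from linear to quadratic in $\phi$. Above the threshold, the running time bound of [18] implies that every pivot rule reaches the stated accuracy from every initial schedule in smoothed polynomial time.

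The main difficulty is that the local optimum is selected from exponentially many schedules after the processing times are drawn. We handle this with hypergraph containers [2, 19] and the arithmetic removal lemma [12]. This follows the established way of transferring extremal results to sparse random sets; see also [5, 20]. The extremal results that we need concern subsets of $(-1,1)$ with mean zero and no zero sum of a prescribed length. We derive them from Mann's theorem [16].

## 2 Preliminaries and Notation

Job $j$ has processing time $p_j\in(0,1]$. For a set $A$ of jobs, let $p(A)=\sum_{j\in A}p_j$, and let $P$ be the total of all jobs. A schedule is a partition $(M_1,\dots,M_m)$ of the jobs, with loads $L_i=p(M_i)$. A machine with the largest load $L_{\max}$ is *critical*. We write $L_{\min}$ for the smallest load, $\Delta=L_{\max}-L_{\min}$, and $C^*_{\max}$ for the optimal makespan.

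An *improving $k$-swap* exchanges a nonempty set $A$ on a critical machine $i$ with a set $B$ on another machine $i'$, where
$$|A|+|B|\le k\qquad\text{and}\qquad 0<p(A)-p(B)<L_i-L_{i'}.$$
A schedule without an improving $k$-swap is *$k$-swap optimal*. Since $C^*_{\max}\ge L_{\min}$, and any job on a critical machine can jump if $\Delta>1$, we have the following.

**Observation 2.1.** *Every $k$-swap optimal schedule satisfies $L_{\max}-C^*_{\max}\le\Delta\le1$.*

For a set $S$ of reals, $|S|$ is its measure, $\overline S$ its closure, and $\ell S$ the set of sums of $\ell$ not necessarily distinct elements. We write $x_+=\max(x,0)$. We use four known results.

**Theorem 2.2 (Mann [16]).** *Let $B_1,\dots,B_\ell$ be sets of nonnegative integers, each containing $0$. If their Schnirelmann densities $\inf_{r\ge1}|B_i\cap[1,r]|/r$ sum to at least $1$, then $B_1+\dots+B_\ell$ contains every nonnegative integer.*

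The next statement is [2, Theorem 2.2], applied to the family of vertex sets that span at least a $\xi$ fraction of the edges.

**Theorem 2.3 (Balogh, Morris and Samotij).** *For all $\ell$, $K\ge1$ and $\xi>0$, there is a $C_0$ with the following property. Let $H$ be an $\ell$-uniform hypergraph with $v$ vertices and $e>0$ edges, and let $\pi\in(0,1)$. Suppose that for $1\le j\le\ell$, every set of $j$ vertices lies in at most $K\pi^{j-1}e/v$ edges. Then one can assign to each vertex set $T$ a set $W(T)$ spanning fewer than $\xi e$ edges, such that every independent set $U$ satisfies $T\subseteq U\subseteq T\cup W(T)$ for some $T$ with $|T|\le C_0\pi v$.*

**Theorem 2.4 (Green [12, Theorem 1.5]).** *For all $\ell\ge3$ and $\eta>0$, there is a $\xi>0$ with the following property. If subsets $A_1,\dots,A_\ell$ of an abelian group of order $N$ give at most $\xi N^{\ell-1}$ solutions of $a_1+\dots+a_\ell=0$, then deleting at most $\eta N$ elements from each set destroys all solutions.*

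**Theorem 2.5 (Lueker [14], as stated in [6]).** *There is a constant $C$ with the following property. Let $\varepsilon\in(0,1/3)$, and draw at least $C\log(1/\varepsilon)$ independent uniform numbers from $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of a subset sum.*

## 3 Smoothed Analysis

An adversary chooses densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$, and each $p_j$ is drawn independently from $f_j$. Let $\Gamma$ be the largest value of $L_{\max}-C^*_{\max}$ over all $k$-swap optimal schedules. The *smoothed error* is
$$G(n)=\sup_{f_1,\dots,f_n}\mathbb E(\Gamma).$$
Throughout, $k\ge3$, $m\ge2$ and $\phi\ge1$ are fixed and $n$ is large. Unless stated otherwise, constants may depend on $k$, $m$ and $\phi$, but not on the densities. "With high probability" means with probability $1-o(1)$.

Given a schedule with $\Delta>0$, fix one critical machine and one machine of minimum load. A job on the first has *signed size* $p_j$, and a job on the second has signed size $-p_j$. In a local optimum, no sum of the signed sizes of at most $k$ distinct jobs lies in $(0,\Delta)$. Moreover, the sum of all signed sizes is $\Delta\le1$, so their mean is close to zero.

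We first study the continuous version of these two conditions. We then transfer the result to schedules, and finally construct bad local optima.

### 3.1 Sets without Zero Sums

A *simple set* is a finite union of open intervals contained in $(-1,1)$. It is *balanced* if $\int_S s\,ds=0$, and its *weight* is $\Lambda(S)=\int_S s_+\,ds$. For $q\in\{1,2\}$, we call $S$ *$q$-free* if
$$0\notin\ell S\qquad\text{for all }\ell\text{ with }k+q-2\le\ell\le k.$$
So a 2-free set has no zero sum of length $k$, and a 1-free set also has none of length $k-1$. For $h>0$, define
$$d_h(a)=\inf_{0<u\le h}\frac{|S\cap(a,a+u)|}{u}.$$
Since $S$ is simple, $d_h(a)>0$ exactly when $S$ contains an interval $(a,a+\delta)$.

First, we need a continuous form of Mann's theorem. Such forms are classical [15], and we include a proof for simple sets.

**Lemma 3.1.** *Let $S$ be simple, and let $a_1,\dots,a_\ell\in\overline S$ have sum $a$. If $\sum_i d_h(a_i)>1$, then $(a,a+h]\subseteq\ell S$.*

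*Proof.* Fix $u\in(0,h]$ and a large integer $N$. Let $B_i$ consist of $0$, all integers above $N$, and all $r\in\{1,\dots,N\}$ with $a_i+ru/N\in S$.

If $d_h(a_i)>0$, then $B_i$ contains an initial segment of length $\Omega(N)$. Also, $|B_i\cap[1,r]|\ge d_h(a_i)r-O(1)$ for all $r$, since $S$ has finitely many components. Hence $B_i$ has Schnirelmann density at least $d_h(a_i)-O(1/N)$.

By Theorem 2.2, $N=\sum_i r_i$ with $r_i\in B_i$. The points $a_i+r_iu/N$ lie in $\overline S$ and sum to $a+u$, and at least one of them lies in the open set $S$. Move the others slightly into $S$, and compensate with this one. ∎

Next, we show that in a $q$-free set, $d_h$ lies below a line whose value at zero is about $1/k$.

**Lemma 3.2.** *Let $S$ be simple and $q$-free, with $\inf S=-1$ and $\sup S>0$. Suppose that one of the following holds.*

*(i) $h=q$ and $\alpha=1/(k-2)$.*

*(ii) $h>0$ is the distance between two points of $\overline{S\cap(0,1)}$, and $1/\alpha=k-2-2\lceil3/h\rceil>0$.*

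*Then there is a $\beta\le1$ such that $d_h(t)\le\alpha(1+\beta t)$ for all $t\in\overline S$.*

*Proof.* Take $a<0\le b$ in $\overline S$, and let $c_0+c_1t$ be the line that agrees with $d_h$ at $a$ and $b$. Note that $c_0\ge0$. We claim that $c_0\le\alpha$.

If $c_1>c_0$, the line is negative at $-1$. Replacing $a$ by $-1$ then does not decrease $c_0$, and it ensures $c_1\le c_0$. So we may assume $c_1\le c_0$. Consequently, if $\ell$ terms from $\{a,b\}$ have sum $-y<0$, their values of $d_h$ sum to
$$\ell c_0-c_1y\ge(\ell-y)c_0.\tag{1}$$

In case (i), start with $k$ copies of $a$ and replace them by $b$ one at a time. The sum passes from negative to nonnegative in steps of at most $2$. If $q=1$, perform each replacement as a deletion followed by an insertion, so that the steps are at most $1$. Let $-y$ be the last negative sum, and let $\ell$ be its number of terms. Then $y\le q$ and $\ell\ge k+q-2$. Since $0\notin\ell S$, Lemma 3.1 and (1) give $(k-2)c_0\le1$.

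In case (ii), let $x$ and $x+h$ be the two points, and put $r=\lceil3/h\rceil$. Take $r$ terms from $\{x,x+h\}$ and $r'=\lceil rx\rceil\le r$ copies of $-1$. The possible sums are $z+jh$ for $0\le j\le r$, where $-1<z\le0$ and $z+rh>2$. As above, choose $\ell=k-r-r'$ further terms from $\{a,b\}$ with sum $-y\in[-2,0)$. For some $j$, all $k$ terms together have their sum in $[-h,0)$. Since $0\notin kS$, Lemma 3.1 and (1) give $(k-2r-2)c_0\le1$. This proves the claim.

For $b=0$, the claim says that $d_h(0)\le\alpha$. For $b>0$, it says that
$$\frac{d_h(b)-\alpha}{b}\le\frac{d_h(a)-\alpha}{a}.$$
Choose $\alpha\beta$ between the supremum of the left side and the infimum of the right side. Finally, $d_h(-1)\ge0$ implies $\beta\le1$. ∎

To turn bounds on $d_h$ into bounds on measure, we compare $S$ with a potential function.

**Lemma 3.3.** *Let $S$ be simple. Let $w\ge0$ be continuous and non-increasing on $[-1,1]$, and let $\Psi\ge0$ be convex and non-increasing on $\mathbb R$. Suppose that*
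$$h\,w(t)\,d_h(t)\le\Psi(t)-\Psi(t+h)\qquad\text{for all }t\in\overline S.$$
*Then $\int_{S\cap(t,\infty)}w\le\Psi(t)$ for all $t$.*

*Proof.* Let $F(t)$ denote the integral, and suppose that $F-\theta\Psi$ is positive somewhere for some $\theta>1$. This function is continuous, non-decreasing on intervals that miss $S$, and nonpositive from $\sup S$ on. Hence it has a largest maximizer $t$, and $t\in\overline S$. For $0<u\le h$, maximality and convexity give
$$w(t)\,|S\cap(t,t+u)|\ge F(t)-F(t+u)>\theta\big(\Psi(t)-\Psi(t+u)\big)\ge\theta\,u\,w(t)\,d_h(t).$$
The strict inequality shows that $w(t)>0$ and that $S$ meets every interval $(t,t+u)$, so $d_h(t)>0$. Dividing by $u\,w(t)$ and taking the infimum gives $d_h(t)\ge\theta d_h(t)$, a contradiction. ∎

Passing to a subset of $S$ can only decrease $d_h$, so we may also apply Lemma 3.3 to subsets. In the next two proofs, we assume that $S$ is nonempty, and we reflect and dilate it so that $\inf S=-1$. For a balanced set, this decreases neither $|S|$ nor $\Lambda(S)$.

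The following bound governs the case of two machines.

**Lemma 3.4.** *Every balanced $q$-free simple set satisfies $|S|\le\dfrac{2+q}{k-2}$.*

*Proof.* Take $h=q$, and take $\alpha$ and $\beta$ from Lemma 3.2(i). We apply Lemma 3.3 in three cases.

If $\beta\ge0$, let $w(t)=1-\beta t$ and $\Psi(t)=\alpha(1+q-t)_+$. The hypothesis holds because $w(t)d_q(t)\le\alpha(1-\beta^2t^2)\le\alpha$. As $S$ is balanced, $|S|=\int_Sw\le\Psi(-1)=(2+q)\alpha$.

If $-1\le\beta<0$, let $w=1$ and
$$\Psi(t)=\alpha(1+\beta)(1+q-t)_++\alpha|\beta|\,q\sum_{r\ge0}(1-t-rq)_+.$$
For $t\le1$, we have $\Psi(t)-\Psi(t+q)=\alpha q(1+\beta t)$. Since $q\sum_{r\ge0}(2-rq)_+=2+q$ for both values of $q$, we get $|S|\le\Psi(-1)=(2+q)\alpha$.

If $\beta<-1$, put $b=-1/\beta<1$. Then $\overline S\subseteq[-1,b]$, because $d_q\ge0$. Let $w=1$ and $\Psi(t)=\frac{\alpha q}{b}\sum_{r\ge0}(b-t-rq)_+$. Again, $\Psi(t)-\Psi(t+q)=\alpha q(1+\beta t)$ on $\overline S$. As $S$ is balanced,
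$$|S|=\int_S\Big(1+\frac sb\Big)ds\le\frac1b\int_{-b}^b|S\cap(t,\infty)|\,dt\le\frac{\alpha q}{2b^2}\sum_{r\ge0}(2b-rq)_+^2\le\frac{\alpha q}{2}\sum_{r\ge0}(2-rq)_+^2.$$
The last expression is $5\alpha/2$ for $q=1$ and $4\alpha$ for $q=2$. ∎

With more machines, the two selected machines need not hold most of the jobs, but they must carry their share of the load. We therefore also bound the weight.

**Lemma 3.5.** *Every balanced $q$-free simple set satisfies $\Lambda(S)\le\big(q+O(k^{-1/2})\big)/k$, where the implied constant is absolute.*

*Proof.* Since $\Lambda(S)\le1/2$, we may assume that $k$ is large. Put $\varepsilon=k^{-1/2}<1/4$ and $X=S\cap(0,1)$. Let $h$ be the smallest number among $q$ and all distances of at least $\varepsilon$ between points of $\overline X$. Lemma 3.2 applies with $\alpha=(1+O(\varepsilon))/k$.

If $\beta\ge0$, then $d_h\le\alpha$ on $\overline S\cap[-1,0]$. Apply Lemma 3.3 to $S\cap(-1,0)$, with $w(t)=(-t)_+$ and $\Psi=q\alpha w$. The hypothesis holds because $h|t|\le q\min(h,|t|)$. As $S$ is balanced, $\Lambda(S)\le q\alpha$.

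If $\beta<0$, then $d_h\le\alpha$ on $\overline X$. For $0\le s<s'\le1$, apply Lemma 3.3 to $S\cap(s,s')$, with $w=1$ and $\Psi(t)=\alpha(s'+h-t)_+$. This gives
$$|S\cap(s,s')|\le\alpha(s'-s+h).\tag{2}$$
If $h\le1/2$, then $\Lambda(S)=\int_0^1|S\cap(s,1)|\,ds\le\alpha(1/2+h)\le\alpha$.

If $h>1/2$, any two points of $\overline X$ are at distance less than $\varepsilon$ or at least $h$. Thus $\overline X$ consists of one or two clusters of diameter at most $\varepsilon$. By (2), each has measure at most $\alpha(h+\varepsilon)$. With one cluster, $\Lambda(S)\le\alpha(q+\varepsilon)$. With two, the lower cluster lies in $[0,1-h]$, so $\Lambda(S)\le\alpha(h+\varepsilon)(2-h)\le\alpha(1+2\varepsilon)$. ∎

For uniform processing times, a direct argument also covers small $k$.

**Lemma 3.6.** *There is an $\eta_0=\eta_0(k)>0$ with the following property. Let $S=X\cup(-Y)$ be simple, where $X,Y\subseteq(0,1)$. If $|X|,|Y|\ge1/5$ and $|X\cup Y|\ge1-\eta_0$, then $[-\eta_0,\eta_0]\subseteq kS$.*

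*Proof.* Suppose that $t_0\in[-\eta_0,\eta_0]$ is not in $kS$. Some $z\in S$ has $|z|\le2\eta_0$. Then $t=t_0-(k-3)z$ satisfies $t\notin3S$ and $|t|=O(\eta_0)$.

Let $F(u)=|X\cap(0,u)|$. For $y\in Y$, the sets $X$ and $y+t-X$ are disjoint, so $2F(y)\le y+|t|$. This inequality extends to $y\in\overline Y$. Given $u\in[0,1/5]$, let $y$ be the first point of $\overline Y$ in $[u,1]$. The set $X$ covers $(u,y)$ up to measure $\eta_0$, and hence
$$F(u)\le F(y)-(y-u)+\eta_0\le u/2+O(\eta_0).$$
By symmetry, the same bound holds for $|Y\cap(0,u)|$. The two quantities sum to at least $u-\eta_0$. Therefore, $|S\cap I|=|I|/2+O(\eta_0)$ for every interval $I\subseteq[-1/5,1/5]$.

Let $a$ minimize $|S\cap(-1/20,u)|-2u/5$ over $u\in[-1/20,1/5]$. For small $\eta_0$, we get $a=-1/20+O(\eta_0)$ and $d_{1/5}(a)\ge2/5$. By Lemma 3.1, $3S$ contains $(3a,3a+1/5]$. This interval contains $t$, a contradiction. ∎

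### 3.2 From Schedules to Sets

We now show that every local optimum with large $\Delta$ gives rise to a set without zero sums. Let $\nu$ denote the number of jobs on the two selected machines.

**Lemma 3.7.** *Let $q\in\{1,2\}$ be such that $\ell_0=k+q-2\ge3$, and let $\eta\in(0,1)$. There is a constant $C$ such that the following holds with probability $1-e^{-\Omega(n)}$. For every $k$-swap optimal schedule with $\Delta>Cn^{1-\ell_0}$, there are a simple set $S=X\cup(-Y)$ with $X,Y\subseteq(0,1)$ and a number $\tau\in(0,\eta)$ such that:*

*(a) $0\notin\ell(S-\tau)$ for $\ell_0\le\ell\le k$;*

*(b) every interval $I$ contains at most $\phi n|S\cap I|+\eta n$ signed sizes;*

*(c) $\nu\le\phi n|X\cup Y|+\eta n$.*

*Proof.* Put $\eta'=\eta/(7\phi)$. We choose a small $\xi$ depending on $\eta'$ and $k$, and then a small $\varepsilon$. Let $N=\lfloor\varepsilon n\rfloor^{\ell_0-1}$ and $\tau=1/N$. Divide $(-1,1)$ into the cells $I_v=((v-1)/N,v/N)$, for $-N<v\le N$. Almost surely, no $p_j$ is a multiple of $1/N$.

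*Local optima are independent sets.* For $\ell_0\le\ell\le k$, let $H_\ell$ be the hypergraph whose edges are the sets of $\ell$ indices with sum in $[\ell,2\ell]$. Let $U$ be the set of indices of the cells that contain a signed size. An edge inside $U$ would give $\ell$ distinct jobs whose signed sizes have their sum in $(0,2k/N)$. Choose $C$ such that $Cn^{1-\ell_0}\ge2k/N$. These jobs would then form an improving $k$-swap, so $U$ is independent in each $H_\ell$.

*Construction of $S$.* The hypergraph $H_\ell$ has $2N$ vertices and $\Theta(N^{\ell-1})$ edges. A set of $j<\ell$ vertices lies in $O(N^{\ell-j-1})$ edges, and a set of $\ell$ vertices lies in at most one. Hence Theorem 2.3 applies with $\pi=N^{1/(\ell-1)-1}$ and with $K$ depending only on $k$. It gives sets $T_\ell\subseteq U$ with $|T_\ell|\le2C_0\varepsilon n$, where $C_0$ does not depend on $\varepsilon$. Let $T=\bigcup_\ell T_\ell$ and $W=\bigcap_\ell W_\ell(T_\ell)$. Then $U\subseteq T\cup W$.

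For each integer $t\in[\ell,2\ell]$, the equation $v_1+\dots+v_\ell=t$ has $O(\xi N^{\ell-1}+N^{\ell-2})$ solutions in $W$. The second term accounts for solutions with repeated indices. Apply Theorem 2.4 to $W,\dots,W,W-t$ in $\mathbb Z/(4kN)$, for each $\ell$ and $t$. If $\xi$ is small enough, deleting at most $\eta'N$ elements from $W$ leaves a set $W'$ with no solution of any of these equations. We fix one such $W'$ for each choice of the sets $T_\ell$.

Let $S$ be the union of the cells indexed by $W'$, and let $E$ be the union of those indexed by $(T\cup W)\setminus W'$. All signed sizes lie in $S\cup E$. Since $|T|=O(n)=o(N)$, we have $|E|\le2\eta'$. If points $s_i\in I_{v_i}$ sum to $\ell\tau$, then $\ell<\sum_iv_i<2\ell$. This is impossible for $v_i\in W'$, which proves (a).

*The union bound.* For each index in $T$, choose one job whose signed size lies in that cell. Record the set $Q$ of chosen jobs, the sign of each, and the sets $T_\ell$ that each represents. With $\zeta=4C_0\varepsilon$, we have $|Q|\le\zeta n$, and there are at most $(6e/\zeta)^{\zeta n}$ possible records.

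Fix a record and condition on the processing times in $Q$. This determines $S$ and $E$, while the other jobs remain independent. For a set $Z$ determined in this way, put $Z^*=\{|s|:s\in Z\}$. By Hoeffding's inequality, with probability at least $1-e^{-2\eta'^2n}$, at most $\phi n|Z^*|+\eta'n$ jobs outside $Q$ have $p_j\in Z^*$.

We use this for $Z=E$, for $Z=S$, and for the constantly many sets $Z=S\cap I$ in which $I$ is an interval with endpoints in $\eta'\mathbb Z$. Choose $\varepsilon$ so small that $\zeta\le\eta'$ and $\zeta\ln(6e/\zeta)\le\eta'^2$. With probability $1-e^{-\Omega(n)}$, these bounds then hold for all records simultaneously.

Now round an arbitrary interval $I$ outward to endpoints in $\eta'\mathbb Z$. The number of signed sizes in $I$ is at most
$$\zeta n+(2\phi\eta'+\eta')n+\big(\phi(|S\cap I|+2\eta')+\eta'\big)n\le\phi n|S\cap I|+\eta n.$$
This proves (b). Using $Z=S$, for which $Z^*=X\cup Y$, gives (c) in the same way. ∎

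As the two loads are nearly equal, we can pass to a balanced subset.

**Corollary 3.8.** *Let $q$, $\ell_0$ and $\eta$ be as in Lemma 3.7. There is a constant $C$ such that, with probability $1-e^{-\Omega(n)}$, every $k$-swap optimal schedule with $\Delta>Cn^{1-\ell_0}$ has a balanced $q$-free simple set $S$ with*
$$|S|\ge\frac{\nu}{\phi n}-\eta\qquad\text{and}\qquad\Lambda(S)\ge\frac{L_{\max}}{\phi n}-\eta.$$

*Proof.* Apply Lemma 3.7 with a small parameter $\eta_1$, and call the resulting set $S_1$. Divide $(-1,1)$ into intervals of length $1/\lceil\eta_1^{-1/2}\rceil$. In each such interval $I$, with $\nu_I$ signed sizes, keep a simple subset of $S_1\cap I$ of measure $\min\{|S_1\cap I|,\nu_I/(\phi n)\}$. By (b), this measure is within $\eta_1$ of $\nu_I/(\phi n)$.

Shift the union by $-\tau$ and intersect it with $(-1,1)$. By (a), the result is $q$-free. The integrals of $1$, $s_+$ and $(-s)_+$ over it are within $O(\sqrt{\eta_1})$ of $\nu/(\phi n)$, $L_{\max}/(\phi n)$ and $L_{\min}/(\phi n)$, respectively. By Observation 2.1, the last two values differ by at most $1/n$.

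Trim the heavier side until the set is balanced. A subset of $(0,1)$ of measure $x$ has weight at least $x^2/2$, so trimming removes measure $O(\eta_1^{1/4})$. It remains to take $\eta_1$ small enough. ∎

### 3.3 Lower Bounds

In our constructions, all jobs are uniform on one finite union of intervals $\Omega$ with $|\Omega|\ge1/\phi$. As in [18], let $\delta_{\min}$ be the minimum of $|p(A)-p(B)|$ over disjoint sets with $1\le|A|+|B|\le k$. Each such difference has density at most $\phi$, which gives the following version of their estimate.

**Observation 3.9.** *For $\ell\le k$, the expected number of pairs of disjoint sets with $1\le|A|+|B|\le\ell$ and $|p(A)-p(B)|\le x$ is $O(n^\ell x)$. In particular, $\delta_{\min}>2n^{-k-2}$ with high probability.*

A machine whose load is within $\delta_{\min}$ of the makespan cannot serve as the non-critical machine of an improving swap. To set loads this precisely, we use a robust form of Theorem 2.5.

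**Lemma 3.10.** *For every interval $I\subseteq[0,1]$ of positive length, there is a $\delta>0$ such that $g$ independent uniform numbers from $I$ have the following property with probability $1-e^{-\Omega(g)}$. After deleting any set of at most $\delta g$ of them, there is a closed interval of length $1$ all of whose points are within $e^{-\delta g}$ of a subset sum.*

*Proof.* First, suppose that nothing is deleted, and pair up the numbers. The difference within a pair has density at least $1/(2|I|)$ on $[-|I|/2,|I|/2]$. It is therefore an equal mixture of the uniform distribution on this interval and another distribution. With probability $1-e^{-\Omega(g)}$, at least $g/5$ pairs use the uniform component. Split these pairs evenly into $\lceil1/|I|\rceil$ groups.

Choosing one number from each pair of a group gives the sum of the second members plus an arbitrary subset sum of the differences. By Theorem 2.5, with probability $1-e^{-\Omega(g)}$, these sums approximate every point of an interval of length $|I|$ to within $e^{-\Omega(g)}$. Adding over the groups gives an interval of length at least $1$.

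Finally, there are $e^{O(\delta\log(1/\delta))g}$ possible deletions. For small $\delta$, a union bound completes the proof. ∎

We use the lemma as follows. A *block* consists of $\lfloor\theta n\rfloor$ jobs, chosen by index among those that fall in an interval $I\subseteq\Omega$, where $\theta$ is a small constant. To *fill* a machine to a target, add jobs from outside the blocks until the missing load lies in the unit interval of the machine's block. Then complete the load from that block. The error is $e^{-\Omega(n)}$. This works whenever the missing load is initially at least $\theta n+1$ and the available jobs outside the blocks have total exceeding it by at least $1$.

Recall that $\kappa=2(m-2)\phi^2$. We begin with the constant lower bound.

**Lemma 3.11.** *Suppose that $m=2$ and $k<3\phi-1$, or that $m\ge3$ and $k\le\kappa$. Then $G(n)=\Omega(1)$.*

*Proof.* For $0<a\le1/(3\phi)$, put $r=1/\phi-2a$ and $\Omega=[0,r]\cup[1-2a,1]$. Call the jobs in $[0,a]$ *small*, those in $(a,r]$ *medium*, and the others *large*. With high probability, the three classes have totals $(\lambda_i+o(1))\phi n$, where
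$$\lambda_1=a^2/2,\qquad\lambda_2=(r^2-a^2)/2,\qquad\lambda_3=2a(1-a).$$

For $m=2$, take $a=1/(3\phi)$, so that there are no medium jobs. For $m\ge3$, choose $a$ such that
$$\lambda_2+\frac{\lambda_1}{2}=\frac{m-2}{2}\Big(\lambda_3+\frac{\lambda_1}{2}\Big).\tag{3}$$
Such an $a$ exists, since the left side is larger as $a\to0$ and smaller at $a=1/(3\phi)$. Equation (3) implies
$$(m-2)a(1-a)\le\frac{r^2}{2}<\frac{(1-a)^2}{2\phi^2},$$
and hence $a<1/(\kappa+1)$. In both cases, $\rho=1-(k+1)a$ is positive. Also, since $\lambda_1<\lambda_3$, the total of the large jobs exceeds $P/m$ by $\Omega(n)$.

Reveal all but the last $z=\lceil(m+1)/a\rceil$ jobs, and let $P'$ be their total. Put large jobs on machine 1 in increasing order of size until $y=mL_1-P'\ge1$. Then $y\le m+1$. With the constant probability $(\phi\rho/(2z))^z$, the last $z$ jobs all lie in
$$\Big(\frac{y-\rho}{z},\frac{y-\rho/2}{z}\Big)\subseteq(0,a).$$
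In this event, $\rho/2<mL_1-P<\rho$.

If $m\ge3$, spread the medium jobs over machines $3,\dots,m$ so that their loads differ by at most $1$. By (3), each of these machines is now $\big(\frac{\lambda_1}{2(m-2)}+o(1)\big)\phi n$ below $L_1$. Fill each of them to $L_1-n^{-k-2}$, using only small jobs and blocks of small jobs. This uses about half of the total of the small jobs, so it is possible for small $\theta$.

For every $m$, put all remaining jobs on machine 2. Machine 1 is the only critical machine, and $0<L_1-L_2<\rho$. By Observation 3.9, with high probability no improving swap involves machines $3,\dots,m$.

Consider a swap of $i$ jobs from machine 1 with a set $B$ on machine 2 containing $i'$ large jobs. If $i\le i'$, then $p(A)\le p(B)$ by the choice of the jobs on machine 1. If $i>i'$, then
$$p(A)-p(B)\ge i(1-2a)-i'-(k-i-i')a=(i-i')(1-a)-ka\ge\rho.$$
Thus the schedule is $k$-swap optimal.

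Finally, with high probability the jobs of size at most $\rho/(4m)$ have total at least $m$. Apply list scheduling [11] with these jobs last. They finish by time $P/m+\rho/(4m)$, and all others finish by time $(P-m)/m+1=P/m$. Since $L_1>P/m+\rho/(2m)$, we get $\Gamma\ge\rho/(4m)$ with constant probability. ∎

The polynomial lower bounds come from keeping a small fraction of the jobs away from the critical machine.

**Lemma 3.12.** *(a) We always have $G(n)=\Omega(n^{1-k})$.*

*(b) If $m\ge3$ and $k<2\kappa-33$, then $G(n)=\Omega(n^{2-k})$.*

*Proof.* For (a), put $\ell=k$ and $\Omega=X=Y=[0,1]$.

For (b), put $\ell=k-1$ and $j=\lceil k/2\rceil$. Consider the disjoint open intervals
$$\Big(\frac{j}{j+1},1\Big)\qquad\text{and}\qquad\Big(\frac{k-j-1}{j+1},\frac{k-j}{j+1}\Big).$$
The integral of $x$ over each is at least $2(k-2)/(k+3)^2\ge2/(k+33)>1/\kappa$. We can therefore choose closed subintervals $X$ of the first and $Y$ of the second with the same integral $\lambda>1/\kappa$.

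After multiplication by $j+1$, the set $X\cup(-Y)$ lies in $(j,j+1)+k\mathbb Z$. So no sum of $k$ of its elements is zero. By compactness, all such sums are bounded away from zero. Let $\Omega=[0,1/\phi]\cup X\cup Y$. Then
$$\int_\Omega x\,dx\le\frac{m-2}{\kappa}+2\lambda<m\lambda.$$

In both cases, with high probability, the total of the jobs in $X$ exceeds $P/m$ by $\Omega(n)$, and so does the total in $Y$. Reserve $m-1$ disjoint blocks, the first in $X$ and the others in $Y$.

Let $D=cn^{1-\ell}$. *Mark* every job that belongs to a pair of disjoint sets with $|A|+|B|\le\ell$ and $|p(A)-p(B)|\le2D$. By Observation 3.9, the expected number of marked jobs is $O(cn)$. For any constant $\delta'>0$, we can therefore choose $c$ such that at most $\delta'n$ jobs are marked with probability at least $1/2$. We take $\delta'$ small enough that Lemma 3.10 permits deleting all marked jobs from the first block.

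Define the targets
$$t_1=\frac{P+D}{m},\qquad t_2=t_1-D+(m-2)n^{-k-2},\qquad t_i=t_1-n^{-k-2}\quad(i\ge3).$$
They sum to $P$. Fill machines $1,\dots,m-1$ in this order, and give the remaining jobs to machine $m$. Use only unmarked jobs in $X$ for machine 1, and only jobs in $Y$ for machine 2. For small $\theta$ and $\delta'$, enough jobs are available for these two machines. Whenever a later machine is filled, jobs of total at least $2P/m-o(n)$ are still unassigned. Hence all loads are within $e^{-\Omega(n)}$ of their targets.

Machine 1 is the only critical machine. By Observation 3.9, with high probability machines $3,\dots,m$ admit no improving swap with it. An improving swap with machine 2 would satisfy $0<p(A)-p(B)<2D$. It cannot involve at most $\ell$ jobs, because machine 1 holds no marked job. In case (b), it cannot involve $k$ jobs either, by the choice of $X$ and $Y$. So the schedule is $k$-swap optimal.

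Filling the machines to the common target $P/m$ instead shows that $C^*_{\max}\le P/m+e^{-\Omega(n)}$. Thus $\Gamma\ge D/m-e^{-\Omega(n)}$ with probability at least $1/2-o(1)$. ∎

### 3.4 The Thresholds

We can now combine the bounds. Since $\Gamma\le1$, an event of probability $e^{-\Omega(n)}$ contributes only $e^{-\Omega(n)}$ to the expected error.

**Theorem 3.13.** *Let $m=2$, and fix $k\ge3$ and $\phi\ge1$.*

*(a) If $k<3\phi-1$, then $G(n)=\Theta(1)$.*

*(b) If $k>3\phi+2$, then $G(n)=O(n^{2-k})$ and $G(n)=\Omega(n^{1-k})$.*

*(c) If $k>4\phi+2$ or $\phi=1$, then $G(n)=\Theta(n^{1-k})$.*

*For every choice of densities, the upper bounds also hold for $\Gamma$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Part (a) and the lower bounds follow from Observation 2.1 and Lemmas 3.11 and 3.12.

Let $q\in\{1,2\}$ and suppose that $k>(2+q)\phi+2$. Choose $\eta>0$ with $1/\phi-\eta>(2+q)/(k-2)$. On two machines, $\nu=n$, so the set in Corollary 3.8 would contradict Lemma 3.4. Hence, with probability $1-e^{-\Omega(n)}$, every $k$-swap optimal schedule has $\Delta=O(n^{3-q-k})$. This proves (b) and the first case of (c).

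If $\phi=1$, all jobs are uniform on $[0,1]$, and $P\ge0.49n$ with probability $1-e^{-\Omega(n)}$. In a local optimum, each machine then holds at least $0.24n$ jobs. Apply Lemma 3.7 with $q=2$ and $\eta\le\min\{0.04,\eta_0/k\}$. A local optimum with $\Delta>Cn^{1-k}$ would give a set $S$ with $|X|,|Y|\ge1/5$, $|X\cup Y|\ge1-\eta_0$ and $k\tau\notin kS$. As $0<k\tau<\eta_0$, this contradicts Lemma 3.6. ∎

**Theorem 3.14.** *There is an absolute constant $C_1$ with the following property. Fix $m\ge3$, $k\ge3$ and $\phi\ge1$, and let $\kappa=2(m-2)\phi^2$.*

*(a) If $k\le\kappa$, then $G(n)=\Theta(1)$.*

*(b) If $k\ge\kappa+C_1\sqrt\kappa$, then $G(n)=O(n^{2-k})$. If also $k<2\kappa-33$, then $G(n)=\Theta(n^{2-k})$.*

*(c) If $k\ge2\kappa+C_1\sqrt\kappa$, then $G(n)=\Theta(n^{1-k})$.*

*For every choice of densities, the upper bounds also hold for $\Gamma$ with probability $1-e^{-\Omega(n)}$.*

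*Proof.* Again, only the polynomial upper bounds remain. Let $q\in\{1,2\}$ and $k\ge q\kappa+C_1\sqrt\kappa$. In this proof, the constants in $O(\cdot)$ are absolute. By taking $C_1$ large, we may assume that $k$ is large. Note that $\phi\le\sqrt k$.

Apply Corollary 3.8 with $\eta=k^{-2}$. Suppose that its conclusion holds and that some local optimum has $\Delta>Cn^{3-q-k}$. Let $S$ be the corresponding set. By Lemma 3.4,
$$\frac\nu n\le\phi\Big(\frac4{k-2}+\eta\Big)=O(k^{-1/2}).$$
Thus the other $m-2$ machines hold at least $\theta n$ jobs, for a fixed $\theta=1-O(k^{-1/2})$.

Put $x=\theta/\phi$. Any set of at least $\theta n$ jobs has total at least $\theta nx-\sum_j(x-p_j)_+$, and $\mathbb E(x-p_j)_+\le\phi x^2/2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$, every such set has total at least $(\theta^2/(2\phi)-\eta)n$. This is then also a lower bound on $(m-2)L_{\max}$. Together with Lemma 3.5, we obtain
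$$\frac{1-O(k^{-1/2})}{\kappa}\le\frac{\theta^2}{\kappa}-2\eta\le\Lambda(S)\le\frac{q+O(k^{-1/2})}{k}.$$
It follows that $k\le q\kappa+O(\sqrt k)$, and hence that $k\le q\kappa+O(\sqrt\kappa)$. For large $C_1$, this is a contradiction. ∎

On two machines with $\phi>1$, these theorems leave open whether the error vanishes for $3\phi-1\le k\le3\phi+2$, and they leave a factor $n$ between the bounds for $3\phi+2<k\le4\phi+2$. On more machines, they do not determine the order of the error in the windows of width $O(\sqrt\kappa)$ around $\kappa$ and $2\kappa$. The constants in the polynomial upper bounds come from the removal lemma, and we have not tried to make them small.
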